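# The Cost of Node Splitting in Neural Network Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many branches are needed to verify local robustness by node splitting and linear relaxation, for Gaussian ReLU, Sigmoid and Tanh networks of width $n$ and any fixed depth. At any constant fraction of the true robust radius, the smallest proof has $n^{\Theta(\sqrt n)}$ branches. Attaining this requires splitting ReLU nodes away from zero: with splits at zero only, the smallest proof has $\exp(n^{2/3+o(1)})$ branches. We also give matching bounds at smaller radii, where adaptive splitting outperforms hierarchical splitting by a stretched-exponential factor. The lower bounds are unconditional. They hold for every splitting heuristic, even with bound tightening, multi-node relaxations of bounded size and clause learning. We further show that splitting the node of greatest impact can take $2^{\Omega(\sqrt n)}$ branches where polynomially many suffice. For Sigmoid and Tanh, the upper bound extends to all networks with bounded spectral norms and a fixed margin.

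## 1 INTRODUCTION

The leading tools for certifying neural networks combine two operations. They relax the activation functions to obtain a linear program (LP), and they split the range of a node when the LP is inconclusive. Their reach is limited by the number of branches this generates.

Henriksen and Lomuscio [8] replaced hierarchical, layer-by-layer splitting with an adaptive choice of node. They extended splitting to Sigmoid and Tanh nodes, where the split-value must be chosen too. They also observed that unsafe cases are settled almost immediately by local search, while safe cases can exhaust the time limit. Their experiments raise three questions. How many branches does a safe case need? How much can adaptivity save? Where should a node be split?

This paper answers these questions for Gaussian networks with $L$ hidden layers of width $n$, under $L_\infty$ perturbations of radius $\epsilon$. The true robust radius is of order $n^{-1/2}$. We use the parameters
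$$\omega=n^{2^{-L-1}},\qquad \lambda=\frac{n\epsilon}{\omega},\qquad a=\frac{2^L}{2^L-1},\qquad Q=n\epsilon^{2/3}.\tag{1}$$
So, $\lambda$ is a rescaled radius. Enumerating all feasible ReLU activation patterns takes $n^{O(Q)}$ branches. Table 1 summarises Theorems 1 and 2.

**Table 1:** The size $S$ of the smallest proof of robustness.

| Splitting | $\log_n S$ | Range |
|---|---|---|
| Any node, any value (ReLU, Sigmoid, Tanh) | $\Theta(\lambda^{a})$ | up to any constant fraction of the true radius |
| Adaptive, at zero (ReLU) | $\Theta(\lambda^{2a})$ | until this nears $Q$; then $Qn^{o(1)}$ |
| Hierarchical, at zero (ReLU, $L\ge2$) | $\Theta(\lambda^{4})$ | until this nears $Q$ or $\lambda$ nears $\omega$; then $Qn^{o(1)}$ |

We highlight three consequences. Firstly, polynomially many branches suffice only for bounded $\lambda$, whatever the heuristic. Secondly, adaptivity changes the exponent. For $L=4$ and $\lambda=n^{1/16}$, the three rows give $\log S\approx n^{1/15}$, $n^{2/15}$ and $n^{19/48}$. Thirdly, zero is not the best split-value for a ReLU, although it is the only one that makes the node linear in both branches.

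The reason is that a perturbation can move any one node far, but only a few nodes at once. A relaxation charges every node for its individual worst case. Splitting off the *tails* of all ranges removes this overestimation cheaply, since branches that enter many tails are infeasible.

Section 2 defines the verification model and Section 3 analyses a single layer. Section 4 gives the algorithm and Section 5 the lower bounds. Section 6 treats impact-based splitting and networks that are not Gaussian.

**Related work.** Branching heuristics have mainly been compared experimentally [2, 4, 8, 19]. The framework in [16] optimises split-values for general non-linearities, but regards zero as the only reasonable value for ReLU. Hardness of verification is known in the worst case [9] and under parameter noise [17]. The looseness of relaxations is studied in [11, 15]. To our knowledge, no earlier work gives matching bounds on the number of branches for deep networks with high-dimensional inputs.

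Lower bounds on branch-and-bound trees are known for integer programs [3, 5], and [14] shows that subexponential LPs can imitate spectral certificates on graphs. That one gradient step finds counter-examples in random networks is known from [1, 13]; we recover this in order to locate the true radius. Lemma 3 is a variant of the quotient property of Gaussian matrices [20], proved by the small-ball method [12]. Lemma 8 is in the tradition of bottleneck counting [7].

## 2 PRELIMINARIES

We consider feed-forward neural networks (FFNNs) given by
$$y^0=z^0=x,\qquad z^l=W^ly^{l-1}+\mathbf b^l,\qquad y^l=\sigma(z^l),\qquad f(x)=z^{L+1}_1 .$$
Here $\sigma$ is ReLU, Sigmoid or Tanh; we call the last two S-shaped. All matrices are $n\times n$, and only the first row of $W^{L+1}$ is used. The output represents the difference between two class scores.

**Definition 1** (Gaussian instance)**.** *Fix $L\ge1$, $\gamma>0$ and $\bar x\in[0,1]^n$. The weights are $N(0,1/n)$ and the hidden biases are $N(0,1)$, all independent. The output bias is set so that $f(\bar x)=\gamma$. The instance is safe at radius $\epsilon$ if $f>0$ on $X=\{x:\|x-\bar x\|_\infty\le\epsilon\}$.*

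A bar denotes a value at $\bar x$, and $\Delta$ a deviation from that value. Unmarked norms are Euclidean or spectral. We put
$$D^l=\operatorname{diag}\sigma'(\bar z^l),\qquad r=\epsilon\sqrt n,\qquad \epsilon^*=\gamma/\|\nabla f(\bar x)\|_1 .$$
The radius $\epsilon=\epsilon(n)$ is deterministic unless stated otherwise, with $\lambda\ge1$ and $r=O(1)$. "With high probability" (w.h.p.) refers to $n\to\infty$. Positive constants $c,C$ may depend on all fixed parameters and change between lines. From (1),
$$\omega^{2^L}=\sqrt n,\qquad Q^{3/2}=nr,\qquad \lambda^a=\sqrt n\,r^a,$$
and, since $1<a\le2$,
$$c\,(n\epsilon)^2/\sqrt n\le\lambda^a\le Cn\epsilon\le CQn^{-1/6}.\tag{2}$$

**Definition 2** (Proof of robustness)**.** *Fix an integer $q\ge1$. A branch $B$ is a product of closed intervals, one for each node of layers $0,\dots,L$. Its LP has variables $z^l,y^l$ and initially consists of the affine layer equations, $x\in X$, $z\in B$ and $f\le0$.*

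*A cut is a linear inequality in the variables $(z_J,y_J)$ of a set $J$ of at most $q$ hidden nodes. It must hold at every solution of the current LP that has $y_J=\sigma(z_J)$. The branch is closed if some finite sequence of cuts makes the LP infeasible, and open otherwise. A proof is a family of closed branches covering $X\times\mathbb R^{nL}$.*

Cuts include all single-node linear relaxations, repeated bound tightening from any layer, and joint relaxations of small groups of nodes as in [6]. The leaves of a successful splitting tree form a proof. So do the LP conflicts of a solver that adds propositional clause learning. Semidefinite relaxations and cuts involving unboundedly many nodes are outside the model.

**Definition 3** (Splitting regimes)**.** *$S_{\rm free}$ is the least size of a proof. For ReLU, $S_{\rm ad}$ is the least size when all finite endpoints of hidden intervals are $0$. For $L\ge2$, $S_{\rm hier}$ is the least size of such a proof formed by the leaves of a tree in which a hidden node is split only after splits and cuts have fixed the signs of all nodes in earlier hidden layers. Inputs may be split arbitrarily in every regime.*

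We have $S_{\rm free}\le S_{\rm ad}\le S_{\rm hier}$, and all three are non-decreasing in $\epsilon$.

Our upper bounds use only the two-constraint relaxations of [8], in an LP that retains the hidden variables. On an interval of length $w$, their lines are within $Cw$ of the ReLU, and exact if the sign is fixed. For S-shaped functions the lines are chords or tangents, so they are within $Cw^2$ of $\sigma$.

## 3 PROPAGATION THROUGH A GAUSSIAN LAYER

For a bounded set $T\ni0$, let $\operatorname{rad}(T)=\sup_{y\in T}\|y\|$. Its width is $w(T)=\mathbb E\sup_{y\in T}\langle g,y\rangle$, with $g$ standard Gaussian. Besides concentration, symmetrisation and contraction, we use three standard facts [10, 18].

1. A $K$-Lipschitz map increases width by a factor of at most $K$ (Sudakov–Fernique).
2. If $G$ is standard Gaussian with $j$ rows, then $\mathbb E\sup_{y\in T}\|Gy\|\le C(w(T)+\sqrt j\operatorname{rad}(T))$ (Chevet).
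3. Shifting a centred Gaussian vector does not increase its probability of lying in a symmetric convex set (Anderson).

**Lemma 1.** *Let $t=t(n)\in[(\log n)/n,1]$. W.h.p., $\|W^l\|\le3$ for all $l$. Each hidden layer has between $cnt$ and $Cnt$ nodes with $|\bar z_i|\le t$, and at least $cn$ nodes with $\bar z_i$ in each of $[-2,-1]$ and $[1,2]$. Moreover, $\epsilon^*=\Theta(n^{-1/2})$.*

*Proof.* The norm bound is standard. Given the earlier layers, the $\bar z^l_i$ are independent centred Gaussians of variance $1+\|\bar y^{l-1}\|^2/n$. By induction this lies in $[1,C]$, so the counts follow from Chernoff bounds. Also $\|\nabla f(\bar x)\|_1\le3^{L+1}\sqrt n$.

For the reverse inequality, condition on the hidden biases and on all $W^l\bar y^{l-1}$ with $l\le L$. Then $W^l$ is a fixed matrix plus $G^lP_l/\sqrt n$, where the $G^l$ are independent standard Gaussian matrices and $P_l$ projects orthogonally to $\bar y^{l-1}$. For $v$ independent of $G^l$, the vector $(W^l)^\top v$ is therefore a shift of $\|v\|P_lg/\sqrt n$.

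W.h.p. $\|g-P_lg\|\le\log n$, and each $D^l$ has $cn$ entries of size at least $c$. Hence $\|D^{l-1}P_lg\|\ge c\sqrt n$ and $\|P_1g\|_1\ge cn$. Start from $v=D^L(W^{L+1}_1)^\top$, which has norm at least $c$, and apply Anderson's inequality backwards through the layers. This gives $\|\nabla f(\bar x)\|_1\ge c\sqrt n$. □

In the next two lemmas, $W$ is an $n\times n$ matrix with independent $N(0,1/n)$ entries.

**Lemma 2.** *Let $T$ be independent of $W$. W.h.p., for every $v\in WT$, the entries of $v$ exceeding $s=C\operatorname{rad}(T)\sqrt{(\log n)/n}$ in absolute value have Euclidean norm at most $Cw(T)/\sqrt n$.*

*Proof.* For a non-empty set $I$ of rows, Chevet's inequality and Gaussian concentration give
$$\sup_{v\in WT}\|v_I\|\le Cw(T)/\sqrt n+\tfrac s2\sqrt{|I|},$$
except with probability $n^{-3|I|}$. By a union bound this holds for all $I$. If $I$ indexes the entries exceeding $s$, the last term is at most $\|v_I\|/2$. □

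So, errors in one layer give the next layer a Euclidean budget for large deviations. The next lemma shows that such a budget can be spent in any direction.

**Lemma 3.** *Let $U$ be a set of $m\ge n^{\Omega(1)}$ columns, independent of $W$. W.h.p. the following holds for every $F\subseteq U$ with $|F|\ge0.8m$, every set $I$ of at most $m/\log^2n$ rows, and every $\eta>0$. If*
$$\|v\|\le\beta:=\frac{\eta m}{20\sqrt n},$$
*then there is $e\in[0,\eta]^F$ with $(We-v)_I=0$ and $\|We-v\|_\infty\le C\beta\sqrt{(\log n)/m}$.*

*Proof.* Let $g_j$ be the columns of $\sqrt nW$. Put $\phi(u)=\min(u_+,1)$, whose standard Gaussian mean exceeds $0.31$. Let $\Xi$ be the set of unit vectors with $\|\xi\|_1\le\rho:=c\sqrt{m/\log n}$. For small $c$, symmetrisation and contraction give
$$\mathbb E\sup_{\xi\in\Xi}\sum_{j\in U}\big(\mathbb E\phi-\phi(\langle g_j,\xi\rangle)\big)\le2\rho\sqrt{2m\log 2n}\le\frac m{200}.$$
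By the bounded differences inequality, w.h.p. $\sum_{j\in U}\phi(\langle g_j,\xi\rangle)\ge0.3m$ throughout $\Xi$. Restricting the sum to $F$ loses at most $0.2m$. Hence, for all $\xi\in\mathbb R^n$,
$$\sum_{j\in F}\langle g_j,\xi\rangle_+\ge\frac m{10}\big(\|\xi\|-\|\xi\|_1/\rho\big),$$
the right-hand side being negative for unit vectors outside $\Xi$.

The support function of the compact convex set $W[0,\eta]^F+[-2\beta/\rho,2\beta/\rho]^{I^c}$ is therefore at least
$$2\beta\big(\|\xi\|-\|\xi_I\|_1/\rho\big)\ge(2-o(1))\beta\|\xi\|.\tag{3}$$
So this set contains the ball of radius $\beta$. □

## 4 VERIFICATION ALGORITHM

The algorithm uses either free splits or splits at zero. It takes integer budgets $k_1\ge\dots\ge k_L\ge1$. Given scales $R_l$, define
$$t_l=\frac{R_l}{\sqrt{k_l}},\qquad (h_l,\kappa_l)=\begin{cases}(t_l,\ k_l)&\text{for free splits,}\\ (R_l,\ \sqrt{k_l})&\text{for splits at zero,}\end{cases}\qquad \Gamma_l=\sqrt n\,t_lh_l=\frac{\sqrt nR_l^2}{\kappa_l}.\tag{4}$$
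In this section $R_1=3r$ and $R_{l+1}=C_0(R_l+\Gamma_l)$, where $C_0$ is a large constant. The following three steps are performed for $l=1,\dots,L$.

**Splitting.** With free splits, each node of layer $l$ is split at the points $\bar z_i+jt_l$, for integers $1\le|j|\le\lceil\sqrt{k_l}\rceil$. With splits at zero, the nodes with $t_l\le|\bar z_i|<R_l$ are split. A node is *outer* in a branch if its interval does not contain $\bar z_i$. An outer node satisfies $|\Delta z_i|\ge t_l$.

**Pruning.** A branch is pruned as soon as it has $k_l+1$ outer nodes in layer $l$.

**Relaxation.** Each node is relaxed on the intersection of its interval with $[\bar z_i-R_l,\bar z_i+R_l]$. An empty intersection also prunes the branch.

Finally, one LP is solved in each remaining branch. A leaf is determined by its outer intervals, so there are $n^{O(k_1)}$ leaves when $k_1\le n$.

**Lemma 4.** *Suppose $k_1\le Q/\log n$ and $t_L\le1$, and omit the constraint $f\le0$ from the LPs. W.h.p., all pruned branches are infeasible and all bounds used are valid. Moreover, every solution in a remaining branch satisfies*
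$$|f-\gamma-\langle\nabla f(\bar x),\Delta x\rangle|\le C\Gamma_L.\tag{5}$$

*Proof.* Put $m=nt_1=3Q^{3/2}/\sqrt{k_1}$, so that $k_1\log^{3/2}n\le m\le n$. We prove by induction that, once the layers before $l$ are processed, every LP solution has the following property.

$(*)$ The entries of $\Delta z^l$ exceeding $t_l/2$ in absolute value have norm at most $R_l$.

For $l=1$ we have $\|\Delta z^1\|\le3r$. Property $(*)$ gives $\|\Delta z^l\|_\infty\le R_l$ and allows at most $k_l$ outer nodes. This justifies the bounds and the pruning in layer $l$.

Let $e^l=\Delta y^l-D^l\Delta z^l$. At an outer node the relaxation error is at most $Ct_l$, so $|e^l_i|\le C|\Delta z^l_i|$. At any other S-shaped node, $|e_i^l|\le Ct_l^2$. At any other ReLU node, $e^l_i=0$ if $|\bar z_i|\ge t_l$, and $|e_i^l|\le Ch_l$ otherwise.

Thus $e^l$ lies in a set $E_l$ that depends neither on the branch nor on later layers. It is the sum of a cube and the set of $k_l$-sparse vectors of norm at most $CR_l$. By Lemma 1, the cube has width at most $C\sqrt n\,\Gamma_l$ and radius at most $C\Gamma_l\sqrt{n/m}$. The sparse part has width at most $CR_l\sqrt{k_l\log n}$. Since $\sqrt n\,\Gamma_l\ge mR_l/\sqrt{k_l}$,
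$$w(E_l)\le C\sqrt n\,\Gamma_l,\qquad\operatorname{rad}(E_l)\le C\Gamma_l\sqrt{n/m}.$$
The same holds for $E_0=[-\epsilon,\epsilon]^n$, with $e^0=\Delta x$ and $\Gamma_0=r$.

Now $\Delta y^l=\sum_{j=0}^lM_{lj}e^j$, where $M_{lj}=D^lW^l\cdots D^{j+1}W^{j+1}$ has norm at most $3^L$. Apply Lemma 2 to $W^{l+1}$ and $T=\sum_jM_{lj}E_j$, noting that $\Gamma_j\le R_l$ for $j<l$. The entries of $\Delta z^{l+1}$ exceeding
$$C(R_l+\Gamma_l)\sqrt{(\log n)/m}=o(t_{l+1})$$
have norm at most $C(R_l+\Gamma_l)$, with $C$ independent of $C_0$. This proves $(*)$ for $l+1$.

Finally, the term $j=0$ contributes exactly $\langle\nabla f(\bar x),\Delta x\rangle$ to the output. Lemma 2, applied to $W^{L+1}$ and $\sum_{j\ge1}M_{Lj}E_j$, bounds the rest by $C\Gamma_L$, because $\Gamma_1\le\dots\le\Gamma_L$. □

**Lemma 5.** *For $K\ge1$, we have $\Gamma_L\le C/K$ in each of the following cases.*

1. *All $\kappa_l$ equal some $\kappa\ge K\lambda^a$.*
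2. *$L\ge2$, $\kappa_1\ge K\lambda^2$, $\kappa_2=\dots=\kappa_L=1$ and $\lambda\le\omega/K$.*

*Proof.* Put $u_l=\sqrt nR_l$. Then $u_1=3\lambda\omega$, $u_{l+1}=C_0(u_l+u_l^2/\kappa_l)$ and $\Gamma_L=u_L^2/(\kappa_L\sqrt n)$.

In the first case, induction gives $u_L/\kappa\le C\big(u_1/\kappa+(u_1/\kappa)^{2^{L-1}}\big)$. By (2),
$$\Gamma_L\le C\Big(\frac{(n\epsilon)^2}{\kappa\sqrt n}+\frac{\lambda^{2^L}}{\kappa^{2^L-1}}\Big)\le\frac CK .$$
In the second case, $u_2\le C\omega^2/K$ and $u_{l+1}\le2C_0u_l^2$. So $\Gamma_L\le Cu_2^{2^{L-1}}/\sqrt n\le C/K$. □

**Theorem 1.** *Fix $\delta\in(0,1)$. W.h.p., $\bar x-(1+\delta)\epsilon^*\operatorname{sign}\nabla f(\bar x)$ is a counter-example. W.h.p., if $\epsilon\le(1-\delta)\epsilon^*$, then the instance is safe and:*

1. *$S_{\rm free}\le n^{C\lambda^a}$;*
2. *$S_{\rm ad}\le n^{C\lambda^{2a}}$, provided $\lambda^{2a}\le Q/\log^2n$;*
3. *$S_{\rm hier}\le n^{C\lambda^4}$, provided $\lambda^4\le Q/\log^2n$ and $\lambda\le\omega/\log n$;*
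4. *$S_{\rm ad},S_{\rm hier}\le n^{CQ}$.*

*Proof.* Let $K$ be a large constant. For item 1 take $k_l=\lceil K\lambda^a\rceil$. For item 2 take $k_l=\lceil K\lambda^a\rceil^2$. For item 3 take $k_1=\lceil K\lambda^2\rceil^2$ and all other budgets equal to $1$, so that only the first hidden layer is split.

In each case $k_1\le Q/\log n$, by (2) or by hypothesis. Lemma 5 gives $t_L^2\le\Gamma_L/\sqrt n\le1$ and makes the right-hand side of (5) smaller than $\delta\gamma$. Every LP solution then has $f>\gamma-\epsilon\|\nabla f(\bar x)\|_1-\delta\gamma\ge0$, so all leaves are closed.

Every true execution solves the LP of some remaining branch. Applying (5) at a deterministic radius $C/\sqrt n\ge2\epsilon^*$ therefore gives the counter-example.

For item 4, split all nodes at zero in layer order and discard infeasible branches. The earlier layers are exact, so each feasible branch is realised by an input, for which $\|\Delta z^l\|\le Cr$. A node changes sign only if $|\Delta z_i|\ge|\bar z_i|$. With $t=\epsilon^{2/3}$, at most $Cnt+Cr^2/t^2=O(Q)$ nodes can do so together. The tree thus has $n^{O(Q)}$ vertices. □

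## 5 LOWER BOUNDS

We first identify branches that no sequence of cuts can close. We then show that every small cover contains one.

**Scales.** Fix $\theta\in(0,1/6)$ and budgets with $k:=k_1\le Qn^{-\theta}$. Let $c_1$ be a small constant, and let $A\ge2\gamma+1$ be a large constant chosen after $c_1$. We keep the notation (4), but now require
$$R_1=c_1r,\qquad AR_l\le R_{l+1}\le c_1\Gamma_l\quad(1\le l\le L),\qquad R_{L+1}=\gamma.\tag{6}$$
In particular, $R_l\le1/2$ for $l\le L$.

**Control nodes.** Let $U_0$ consist of all $m_0=n$ inputs. In hidden layer $l$, use Lemma 1 to select a set $U_l$, depending only on $\bar z^l$.

- For ReLU, take $m_l=\lfloor cnt_l\rfloor$ nodes with $|\bar z_i|\le t_l/8$.
- For S-shaped $\sigma$, take $m_l=\lfloor cn\rfloor$ nodes with $\bar z_i\in[-2,-1]$.

Then
$$m:=\min_lm_l\ge cQ^{3/2}/\sqrt k\ge kn^\theta.\tag{7}$$
For $0\le l\le L$, define $\eta_l$ by $\eta_lm_l/(20\sqrt n)=(q+3)R_{l+1}$.

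Suppose $i\in U_l$ and $|z-\bar z_i|\le t_l/8$. For ReLU, the chord over $[\bar z_i-h_l,\bar z_i+h_l]$ lies above $\sigma(z)$ by at least $\frac{49}{128}h_l-\frac14h_l\ge h_l/8$. For S-shaped $\sigma$ it does so by at least $ct_l^2$, since $\sigma''\ge c$ on $[-3,-1/4]$. By (6), for small $c_1$ this gap is at least $\eta_l$, and $\eta_0\le\epsilon/2$.

Put $s_0=\epsilon$, and fix numbers $s_l$ with $R_l(\log n)/\sqrt m\le s_l\le t_l/8$. In this section we take $s_l=t_l/\log n$, which (7) permits.

**Definition 4** (Wide branch)**.** *A branch is wide if the following hold.*

1. *In each layer $0\le l\le L$, all but at most $m/\log^3n$ nodes have intervals containing $[\bar z_i-s_l,\bar z_i+s_l]$. We call the exceptions pinned.*
2. *Values can be chosen in the intervals of the pinned nodes. Their deviations are at most $\epsilon$ each for $l=0$, and have Euclidean norm at most $2R_l$ for $l\ge1$.*
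3. *For $l\ge1$, at least $0.9m_l$ nodes of $U_l$ have intervals containing $\bar z_i\pm h_l$. We call these loose.*

**Lemma 6.** *Assume (6). W.h.p., every wide branch is open. Moreover, after any sequence of cuts, each loose node attains both values $\bar z_i\pm h_l$ in the LP.*

*Proof.* Give each node a set $Z_i$ contained in its interval. For a pinned node this is its chosen value. Otherwise it is $[\bar z_i-s_l,\bar z_i+s_l]$, together with $\bar z_i\pm h_l$ if the node is loose. Let $P$ be the set of solutions of the initial LP in which $z_i\in Z_i$ for all nodes, and
$$(z_i,y_i)\in\operatorname{conv}\{(\zeta,\sigma(\zeta)):\zeta\in Z_i\}$$
for all hidden nodes.

*Claim.* For every set $J$ of at most $q$ hidden nodes and every $\zeta\in\prod_{i\in J}Z_i$, some point of $P$ has $z_J=\zeta$ and $y_J=\sigma(\zeta)$.

The claim implies the lemma. Suppose $P$ satisfies the current LP. A cut on $J$ then holds at all the points $(\zeta,\sigma(\zeta))$, and hence on their convex hull. The hull of a product is the product of the hulls, so the cut holds on $P$. By induction, the non-empty set $P$ survives all cuts.

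To prove the claim, additionally pin $J$ to $\zeta$ and the output to $0$. Let $I_l$ be the pinned nodes of layer $l$. Let $v^l$ be their deviations, extended by zero. Then $\|v^l\|\le(q+2)R_l$ for $1\le l\le L+1$. Let $F_0$ be the unpinned inputs, and $F_l$ the loose nodes outside $J$. We set
$$x=\bar x+v^0+e^0,\qquad y^l=\sigma(z^l)+e^l,\qquad e^l\in[0,\eta_l]^{F_l},$$
choosing $e^l$ in step $l=0,\dots,L$.

In step $l$ we have $\Delta z^{l+1}=d+W^{l+1}e^l$, with $d$ already determined. We show that $d=d'+d''$, where
$$\|d'\|\le R_{l+1},\qquad d''_{I_{l+1}}=0,\qquad\|d''\|_\infty\le CR_{l+1}\sqrt{(\log n)/m}.\tag{8}$$
For $l=0$, the vector $d=W^1v^0$ has norm $o(R_1)$, so take $d''=0$.

For $l\ge1$, we have $d\in W^{l+1}T$. Here $T$ is the set of values of $\sigma(z^l)-\bar y^l$ over all $x\in X$ and $e^j\in[0,\eta_j]^{U_j}$, $1\le j<l$. This set depends neither on $W^{l+1}$ nor on the branch. It is a $C$-Lipschitz image of a box, so
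$$w(T)\le C\Big(n\epsilon+\sum_{j<l}m_j\eta_j\Big)\le C\sqrt nR_l,\qquad\operatorname{rad}(T)\le CR_l\sqrt{n/m}.$$
Let $d'$ consist of the entries of $d$ that exceed the threshold of Lemma 2 or belong to $I_{l+1}$. Since $|I_{l+1}|\le m/\log^2n$, we get $\|d'\|\le CR_l$, with $C$ independent of $A$. So (8) holds for large $A$.

Choose $e^l$ by Lemma 3, with $F=F_l$, $I=I_{l+1}$ and $v=v^{l+1}-d'$. The pinned nodes of layer $l+1$ then take their values exactly. If that layer is hidden, its other nodes deviate by at most $CR_{l+1}\sqrt{(\log n)/m}=o(s_{l+1})$.

By the chord estimate, each node of $F_l$ with $l\ge1$ lies in the required convex hull. All other hidden nodes are exact. This proves the claim. □

The next lemma addresses hierarchical splitting. It shows that the second layer can be steered directly from the input, without any first-layer relaxation error.

**Lemma 7.** *Consider ReLU with splits at zero. Let $L\ge2$, $k_1=\lfloor Qn^{-\theta}\rfloor$ and $k_l=1$ for $l\ge2$. Lemma 6 remains true for scales with $R_1=r/\log^4n$, $R_2=r/\log^2n$, $R_3\ge Ac_1r$ and $R_{L+1}=\gamma$ that satisfy the inequalities in (6) for $l\ge2$.*

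*Proof.* The bound $m\ge kn^\theta$ still holds, since (7) has polynomial slack. Also $k\ge n^{1/6}$, so $m\le nt_1\le n^{11/12}$. In steps $l\ge2$, the estimates hold with $\max(R_l,c_1r)$ in place of $R_l$, which suffices. It remains to modify steps $0$ and $1$. We set $e^1=0$.

In step $0$, add to $I_1$ every node with $|\bar z_i|\le s_1$, giving deviation zero to those not already pinned. Then $|I_1|\le n^{11/12}$, and still $\|W^1v^0\|=o(R_1)$, so Lemma 3 applies. The resulting input has $\|\Delta x\|\le CR_1$. Hence unpinned inputs, unpinned first-layer nodes and second-layer nodes deviate by $o(\epsilon)$, $o(s_1)$ and $o(s_2)$ respectively.

Let $H=W^2D^1W^1$. Given the first layer, its rows $H_j$ are independent centred Gaussians. Their covariance has norm at most $9/n$ and trace at least $c$. So, w.h.p., all $\|H_j\|$ lie in $[c,C]$. Also, all entries of $H_j$ and $W^1H_j$, and all $\langle H_i,H_j\rangle$ with $i\ne j$, are $O(\sqrt{(\log n)/n})$.

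Let $H_j'$ be the restriction of $H_j$ to the pinned inputs. The vector $v=W^1H_j'-(W^1H_j)_{I_1}$ has norm at most $n^{-1/25}$. Apply Lemma 3 to it with $F=F_0$, $I=I_1$ and $\beta=n^{-1/25}$, obtaining $e$. Then $\xi_j=H_j-H_j'+e$ has these properties.

- $\xi_j$ vanishes on the pinned inputs, and $W^1\xi_j$ vanishes on $I_1$.
- All entries of $\xi_j$ and $W^1\xi_j$ are $O(\sqrt{(\log n)/n})$.
- Entry $j$ of $H\xi_j$ is at least $c$, and its other entries are $O(n^{-1/25})$.

Add $\sum_j\alpha_j\xi_j$ to $x$, where $j$ ranges over the second-layer nodes of $J$ and $\alpha_j=O(R_2)$. Inputs and first-layer nodes move by $o(\epsilon)$, and $\epsilon=o(s_1)$. The nodes of $I_1$ do not move, and no other first-layer node changes sign. So $z^2$ moves by exactly $\sum_j\alpha_jH\xi_j$.

The equations placing the second-layer nodes of $J$ at $\zeta$ are diagonally dominant and have a solution with $\alpha_j=O(R_2)$. Other second-layer nodes move by $o(s_2)$. This proves the claim of Lemma 6 for every wide branch in which the second layer is unsplit. The lemma is asserted, and will be used, for these branches only. □

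**Counting.** Put $p=n^{-\theta/2}$, and define a product probability measure $\mu$ on $X\times\mathbb R^{nL}$. Each input equals $\bar x_i\pm\epsilon$ with probability $1/2$ each. Each hidden node equals $\bar z_i\pm s_l$ with probability $(1-p)/2$ each, and $\bar z_i\pm t_l$ with probability $p/2$ each. These points need not be executions of the network, but a proof must cover them.

**Lemma 8.** *Let $B$ be a branch of the regime under consideration, with $\mu(B)\ge p^k$. If each hidden layer either has $k_l=k$ or is unsplit, then $B$ is wide.*

*Proof.* The mass of $B$ is the product of the masses of its intervals.

An interval missing one of $\bar z_i\pm s_l$ has mass at most $3/4$. So at most $k\log n\le m/\log^3n$ nodes are pinned. Each pinned input interval contains one of $\bar x_i\pm\epsilon$.

A hidden interval missing both of $\bar z_i\pm s_l$ has mass at most $p$. So there are at most $k$ of these, and each contains one of $\bar z_i\pm t_l$. The pinned deviations can thus be chosen with squared norm at most $kt_l^2+ks_l^2\log n\le2R_l^2$.

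An interval missing one of $\bar z_i\pm t_l$ has mass at most $1-p/2$. So there are at most $kn^{\theta/2}\log n=o(m)$ of these. With free splits, every other control node is loose. With splits at zero, its interval has $0$ in the interior and must be $\mathbb R$, so it is again loose. □

**Theorem 2.** *Fix $q\ge1$ and $\theta\in(0,1/6)$. If $\lambda\ge C$, then w.h.p.:*

1. *$S_{\rm free}\ge n^{c\lambda^a}$;*
2. *$S_{\rm ad}\ge n^{c\min(\lambda^{2a},\,Qn^{-\theta})}$;*
3. *$S_{\rm hier}\ge n^{c\min(\lambda^4,\,Qn^{-\theta})}$, provided $\lambda\le\omega$;*
4. *$S_{\rm hier}\ge n^{cQn^{-\theta}}$, provided $\lambda\ge\omega\log^3n$.*

*Proof.* By monotonicity we may shrink $\epsilon$ by a constant factor, so that $R_1=c_1r\le\gamma A^{-L}$. Define
$$R_{l+1}=\min\big(c_1\sqrt nR_l^2/\kappa_l,\ \gamma A^{l-L}\big).\tag{9}$$
If $\kappa_1\le c_1^2n\epsilon/A$, induction gives $R_{l+1}\ge AR_l$. Once the second term attains the minimum, it does so in all later layers, and $R_{L+1}=\gamma$. If it never does, then $R_{L+1}=c\lambda^{2^L}/\prod_l\kappa_l^{2^{L-l}}$. Hence (6) holds whenever, for a small enough $c$,
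$$\kappa_1\le cn\epsilon\qquad\text{and}\qquad\prod_{l=1}^L\kappa_l^{2^{L-l}}\le c\lambda^{2^L}.\tag{10}$$

For item 1 take all budgets equal to $k=\lfloor c\lambda^a\rfloor$. For item 2 take all budgets equal to $k=\lfloor c\min(\lambda^{2a},Qn^{-\theta})\rfloor$. By (2), both choices satisfy (10) and $k\le Qn^{-\theta}$. By Lemmas 6 and 8, every closed branch has mass below $p^k$. A proof therefore has at least $p^{-k}=n^{\theta k/2}$ branches.

For item 3 take $k_1=\lfloor c\min(\lambda^4,Qn^{-\theta})\rfloor$ and all other budgets equal to $1$. Then $\lambda^2\le\lambda\omega=n\epsilon$ gives (10). Suppose a leaf has mass at least $p^k$. Let $B$ be the last branch on its path with no split beyond the first hidden layer. By Lemmas 8 and 6, $B$ is open, so the next split concerns a deeper node. But a loose first-layer node of $B$ takes both signs after any cuts. This contradicts Definition 3.

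For item 4 use the budgets and the scales $R_1,R_2$ of Lemma 7, and continue by (9). Since $n\epsilon/\log^4n\to\infty$, we have $R_3\ge Ac_1r$ and $R_{l+1}\ge AR_l$ for $l\ge2$. Without the second term of (9), the last scale would be
$$c\big(\lambda/(\omega\log^2n)\big)^{2^{L-1}}\to\infty .$$
Hence $R_{L+1}=\gamma$. The branch $B$ in the argument for item 3 has an unsplit second layer, so that argument applies with Lemma 7. □

**Corollary 1.** *Fix $\delta\in(0,1)$ and let $\epsilon=(1-\delta)\epsilon^*$. W.h.p. $S_{\rm free}=n^{\Theta(\sqrt n)}$. For ReLU, both $S_{\rm ad}$ and $S_{\rm hier}$ are $\exp(n^{2/3+o(1)})$.*

*Proof.* By Lemma 1, $\epsilon$ lies between deterministic radii $c/\sqrt n$ and $C/\sqrt n$. At both, $\lambda^a=\Theta(\sqrt n)$ and $Q=\Theta(n^{2/3})$. Apply Theorem 2 at the smaller radius, with $\theta$ arbitrarily small. For the upper bounds, build the trees of Theorem 1 for the larger radius and restrict them to $X$, where (5) still holds. □

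## 6 IMPACT-BASED SPLITTING AND GENERAL NETWORKS

**Impact-based splitting.** Consider ReLU with $L=1$. Regard $f$ as the score of the correct class, with a constant competing score. The impact-score of [8] for node $i$ is then
$$\max(-W^2_{1i},0)\cdot\frac{(\ell_i^2-\bar z_i^2)_+}{2\ell_i},\qquad \ell_i=\epsilon\|W^1_i\|_1 .$$
The bounds come from the input box, so splitting a node leaves the other scores unchanged. The rule therefore splits nodes at zero in decreasing order of score.

**Theorem 3.** *Let $L=1$ and let $\lambda$ be a sufficiently large constant. W.h.p., the impact rule needs $2^{\Omega(\sqrt n)}$ branches, whatever cuts are used, although $S_{\rm ad}=n^{O(1)}$.*

*Proof.* The upper bound is Theorem 1. Here $r=\lambda n^{-1/4}$. Take $k=1$, $R_1=c_1r$ and $R_2=\gamma$, which satisfy (6). Then $m=m_1=\Theta(n^{3/4})$, so $s_1=n^{-1/2}$ is admissible.

W.h.p. $\ell_i=(1+o(1))\ell$ uniformly in $i$, where $\ell=r\sqrt{2/\pi}$. Call a node *leading* if its score is at least $M\ell/\sqrt n$. Such a node has $|\bar z_i|\le r$ and $-\sqrt nW^2_{1i}\ge M$. For a large constant $M$ there are thus at most $0.1m_1$ leading nodes.

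Call a node *central* if $|\bar z_i|\le s_1$. There are $\Theta(\sqrt n)$ central nodes. Those with $-\sqrt nW^2_{1i}\ge3M$ are leading, and by independence they number $\Omega(\sqrt n)$.

The rule splits the leading nodes first. Choose either side at each central leading node, and the side containing $\bar z_i$ at every other leading node. Pin the central leading nodes to $0$. Their squared deviations total at most $Cn^{-1/2}\le R_1^2$, as $\lambda$ is large. All these $2^{\Omega(\sqrt n)}$ branches are wide. By Lemma 6, neither they nor their ancestors can be closed. □

Here $Q=\Theta(\sqrt n)$. So, up to a logarithm in the exponent, the rule costs as much as enumerating all activation patterns.

**General S-shaped networks.** The final result shows that Gaussian networks are a worst case among S-shaped networks with bounded norms. It also shows that the lower bound survives any training procedure that changes the parameters moderately.

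**Theorem 4.** *Let $\sigma$ be S-shaped.*

1. *Fix $\Lambda\ge1$ and $\delta>0$. Every FFNN with $\|W^l\|\le\Lambda$ for all $l$ and $f\ge\delta$ on $X$ has $S_{\rm free}\le n^{C\lambda^a}\le n^{O(\sqrt n)}$.*
2. *There is $c_2>0$ such that, for $\lambda\ge C$, w.h.p. $S_{\rm free}\ge n^{c\lambda^a}$ holds simultaneously for all FFNNs with $f(\bar x)=\gamma$ whose weight matrices are within $c_2$, and whose hidden bias vectors are within $c_2\sqrt n$, of those of the Gaussian instance.*

*Proof.* For item 1, run the algorithm with free splits and $R_1=\Lambda r$. Every node is relaxed on an interval of length at most $2t_l$, so $\|y^l-\sigma(z^l)\|\le C\Gamma_l$. By induction,
$$\|\Delta z^{l+1}\|\le\Lambda(R_l+C\Gamma_l)\le R_{l+1}.$$
This justifies the bounds and the pruning. By Lipschitz continuity, the LP output differs from the true value $f(x)$ by at most $C\Gamma_L$. The calculation in Lemma 5 makes this smaller than $\delta$ with budgets $O(\lambda^a)$.

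For item 2, keep the sets $U_l$ of the Gaussian instance, so that $m\ge cn$. The change of weights alters the support function in (3) by at most $c_2\eta_l\sqrt{m_l}\|\xi\|\le\beta\|\xi\|/2$. So Lemma 3 remains valid.

The vectors $\bar z^l$ move by at most $Cc_2\sqrt n$. For small $c_2$, all but $0.01m_l$ control nodes therefore move by at most $1/4$ and retain the chord estimate. We exclude the others from the loose nodes, which leaves $|F_l|\ge0.8m_l$.

Finally, $\operatorname{rad}(T)\le CR_l$, so (8) holds with $d''=0$ by the spectral bound alone. The proofs of Lemmas 6 and 8 and Theorem 2 now apply around the new values $\bar z^l$. □

## 7 CONCLUSIONS

We have determined the cost of node splitting on Gaussian networks of fixed depth. With free split-values, the bounds match up to a constant factor in the exponent at every radius up to a constant fraction of the true one. For S-shaped activations, the same formula gives the worst case over networks with bounded spectral norms and a fixed margin. The results confirm that adaptive splitting is stronger than hierarchical splitting. They also show that splitting ReLUs at zero, and choosing the node of greatest impact, can each be far from optimal.

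Some gaps remain. The bounds near $Q$ differ by a factor $n^{o(1)}$ in the exponent, and the hierarchical transition is located only up to logarithmic factors. Theorem 3 covers one hidden layer. All results are asymptotic, and we have not tested whether splitting the tails of ReLU ranges helps on trained networks of practical size.

## REFERENCES

[1] P. Bartlett, S. Bubeck, and Y. Cherapanamjeri, 'Adversarial examples in multi-layer random ReLU networks', in *NeurIPS*, (2021).

[2] R. Bunel, J. Lu, I. Turkaslan, P. H. S. Torr, P. Kohli, and M. P. Kumar, 'Branch and bound for piecewise linear neural network verification', *Journal of Machine Learning Research*, **21**, (2020).

[3] V. Chvátal, 'Hard knapsack problems', *Operations Research*, **28**(6), (1980).

[4] L. Davis, D. Zhou, H. Zhang, G. Katz, C. Barrett, and H. Wu, 'Lookahead branching for neural network verification', *arXiv:2607.17290*, (2026).

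[5] S. S. Dey, Y. Dubey, and M. Molinaro, 'Lower bounds on the size of general branch-and-bound trees', *Mathematical Programming*, **198**, (2023).

[6] C. Ferrari, M. N. Müller, N. Jovanović, and M. Vechev, 'Complete verification via multi-neuron relaxation guided branch-and-bound', in *ICLR*, (2022).

[7] A. Haken, 'The intractability of resolution', *Theoretical Computer Science*, **39**, (1985).

[8] P. Henriksen and A. Lomuscio, 'Efficient neural network verification via adaptive refinement and adversarial search', in *ECAI*, (2020).

[9] G. Katz, C. Barrett, D. L. Dill, K. Julian, and M. J. Kochenderfer, 'Reluplex: An efficient SMT solver for verifying deep neural networks', in *CAV*, (2017).

[10] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[11] Y. Mao, Y. Zhang, and M. Vechev, 'Expressiveness of multi-neuron convex relaxations in neural network certification', *arXiv:2410.06816*, (2024).

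[12] S. Mendelson, 'Learning without concentration', *Journal of the ACM*, **62**(3), (2015).

[13] A. Montanari and Y. Wu, 'Adversarial examples in random neural networks with general activations', *Mathematical Statistics and Learning*, **6**, (2023).

[14] R. O'Donnell and T. Schramm, 'Sherali–Adams strikes back', in *CCC*, (2019).

[15] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang, 'A convex relaxation barrier to tight robustness verification of neural networks', in *NeurIPS*, (2019).

[16] Z. Shi, Q. Jin, Z. Kolter, S. Jana, C.-J. Hsieh, and H. Zhang, 'Neural network verification with branch-and-bound for general nonlinearities', *arXiv:2405.21063*, (2024).

[17] M. Soltanalian, 'Random parameter noise does not make exact ReLU verification easy', *arXiv:2607.14375*, (2026).

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[19] S. Wang, K. Pei, J. Whitehouse, J. Yang, and S. Jana, 'Efficient formal safety analysis of neural networks', in *NeurIPS*, (2018).

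[20] P. Wojtaszczyk, 'Stability and instance optimality for Gaussian measurements in compressed sensing', *Foundations of Computational Mathematics*, **10**, (2010).
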